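\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Var}{\mathrm{Var}}
\title{Beyond Gaussian Marginals:\\ Learning Functions of Low-Degree PTFs\\ under Logconcave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that learns arbitrary Boolean functions of $k$ degree-$r$ polynomial threshold functions over $\R^d$, under an unknown logconcave distribution and with adversarial label noise. It achieves error $O_{k,r}(\opt)+\eps$ in time $d^{\poly(k,r)}F_{k,r}(\kappa/\eps)$, where $F_{k,r}$ is a computable function and $\kappa$ is a condition number of the defining polynomials. The exponent of $d$ depends on neither $\eps$ nor $\kappa$. For smooth or product logconcave distributions, $\kappa$ is bounded automatically. Diakonikolas, Kane, Ma, Ren and Tran recently obtained an accuracy-independent exponent for noiseless intersections of quadratics under the Gaussian. Our result removes the restrictions on the degree, the combining function and the noise, and replaces the Gaussian by any logconcave marginal.

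In general $F_{k,r}$ grows very fast. For noiseless functions of quadratics under smooth, strongly logconcave marginals, we make the dependence on $1/\eps$ quasipolynomial.

The proof uses no central limit theorem. It combines a certificate polynomial obtained from the convexity of log-moments with a moment comparison based on Appell polynomials and the Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}

\section{Introduction}

This paper is about learning classifiers that depend on a few unknown polynomial features, when the input distribution is also unknown. A degree-$r$ polynomial threshold function (PTF) is the sign of a polynomial of degree at most $r$. Boolean functions of a constant number of constant-degree PTFs are the semialgebraic sets of constant complexity.

Some assumption on the inputs is needed with current techniques. Without one, only subexponential algorithms are known, even for two halfspaces~\cite{APS26}. Two recent papers move past the classical setting of halfspaces under the Gaussian, in different directions.

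Diakonikolas, Kane, Ma, Ren and Tran~\cite{DKMRT26} keep the Gaussian and allow nonlinear features. They learn intersections of $k$ quadratic PTFs in time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$. They ask whether an exponent independent of $\eps$ is possible for higher degrees, and for other link functions. Diakonikolas, Kane and Ma~\cite{DKM26} keep the features linear and allow any logconcave marginal. They learn functions of $k$ halfspaces, with label noise, in time polynomial in $d$ and quasipolynomial in $1/\eps$.

Each method depends on what the other gives up. The first replaces regular quadratics by independent Gaussians. The second cuts space into convex regions, on which the marginal stays logconcave. Level sets of nonlinear features are not convex, and an unknown marginal offers no independence. This leads to the following question.
\begin{quote}
\emph{Can functions of $k$ degree-$r$ PTFs be learned under an unknown logconcave distribution, with an exponent of $d$ that does not depend on the accuracy?}
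\end{quote}
We show that they can, provided the defining polynomials are well conditioned, and that for large families of marginals every polynomial is.

\subsection{Our Results and Technical Contributions}

We begin with the learning model and the concept class.

\begin{definition}[Agnostic learning under logconcave marginals]
The learner receives i.i.d.\ samples from a distribution $D$ on $\R^d\times\{0,1\}$ whose $x$-marginal $\mu$ is an unknown isotropic logconcave distribution. The labels are arbitrary. The error of $h$ is $\Pr_D[h(x)\ne y]$, and $\opt(\cH)$ is the infimum of the error over a class $\cH$.
\end{definition}

Isotropy only fixes the coordinates. It can be arranged from samples up to a constant factor, which is all that the proofs need.

\begin{definition}[Functions of PTFs]
Let $\cH_{k,r}$ consist of the functions $g(\sign\, p_1(x),\dots,\sign\, p_k(x))$, where $g:\{\pm1\}^k\to\{0,1\}$ is arbitrary and each $p_i$ is a nonzero polynomial of degree at most $r$. For a polynomial $p$, put
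\[
\|p\|_\mu^2=\sum_{j\ge0}\Big\|\frac1{j!}\E_\mu[\nabla^jp]\Big\|_F^2,
\qquad \kappa(p)=\frac{\|p\|_\mu}{\|p\|_{L^2(\mu)}}.
\]
Let $\cH_{k,r}^\kappa$ be the subclass in which $\kappa(p_i)\le\kappa$ for all $i$.
\end{definition}

Thus $\kappa(p)$ compares the coefficients of $p$ with its typical value. It equals $1$ for affine $p$. Our main result is the following; Theorem~\ref{thm:margin} gives a more general form.

\begin{theorem}[Main algorithmic result]\label{thm:main}
For all $k,r$ there are a constant $C_{k,r}$ and a computable function $F_{k,r}$ with the following property. Given $\kappa\geq1$ and $\eps\in(0,1/2)$, an algorithm using
\[
d^{O(k^5r^2\log(2kr))}\,F_{k,r}(\kappa/\eps)
\]
samples and time outputs, with probability at least $99\%$, a hypothesis of error at most $C_{k,r}\,\opt(\cH^\kappa_{k,r})+\eps$.
\end{theorem}

The exponent must grow with $k$ for Statistical Query algorithms, already under the Gaussian~\cite{DKMRT26}. In the next three statements, nothing is assumed about the polynomials.

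\begin{corollary}\label{cor:free}
With the same exponent of $d$:
\begin{enumerate}
\item If $\mu$ has density $e^{-V}$ with $\nabla^2V\preceq\beta I$, we achieve error $C_{k,r}\,\opt(\cH_{k,r})+\eps$. The remaining factor in the running time depends on $k,r,\eps,\beta$.
\item The same holds, with no parameter $\beta$, if $\mu$ is a product measure in some unknown orthonormal basis.
\item For every $\mu$ and $\sigma\in(0,1)$, a randomized hypothesis achieves error
\[
C_{k,r}\inf_{f\in\cH_{k,r}}\Pr[f(x+\sigma z)\ne y]+\eps,\qquad z\sim\mathcal N(0,I).
\]
The remaining factor depends on $k,r,\eps,\sigma$.
\end{enumerate}
\end{corollary}

The benchmark in the third item is that of~\cite{CKKMS24}. For regression, the usual norm bounds replace the condition number.

\begin{corollary}[ReLU networks on polynomial features]\label{cor:relu}
Fix $k,r,m$. Consider the functions $N(p_1(x),\dots,p_k(x))$, where $N$ is a ReLU network with $m$ gates and parameters bounded by $M$, and $\deg p_i\le r$, $\|p_i\|_\mu\le M$. Under every isotropic logconcave marginal, with arbitrary labels in $[0,1]$, they can be learned to $L^1$ error $O_{m,r}(\opt)+\eps$. The time is $d^{O_{m,r}(1)}$ times a function of $k,r,m,M,\eps$.
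\end{corollary}

For quadratics, a guided search gives a much better dependence on the accuracy.

\begin{theorem}[Quasipolynomial bound for quadratics]\label{thm:quasi}
Fix $k$ and $\beta$. Suppose the marginal has an unknown density $e^{-V}$ with $I\preceq\nabla^2V\preceq\beta I$, and the labels are given by some $f\in\cH_{k,2}$. Then $f$ can be learned to error $\eps$, with probability at least $99\%$, in time $d^{\poly(k)}\exp(O_{k,\beta}(\log^{\poly(k)}(1/\eps)))$.
\end{theorem}

\begin{remark}[Limitations]
{\em The function $F_{k,r}$ comes from nested regularity arguments and grows faster than a tower. The condition number is not always bounded: for the uniform distribution on a ball, $\|x\|^2-d$ has $\kappa=\Theta(\sqrt d)$, and Theorem~\ref{thm:main} says nothing useful about it. For noiseless Gaussian intersections of quadratics, the bound of~\cite{DKMRT26} is better than ours.}
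\end{remark}

\paragraph{Technical contributions.}
\begin{enumerate}
\item \emph{A certificate for every Boolean combination} (Lemma~\ref{lem:cert}). For any $k$ polynomials under a logconcave measure, one sign pattern receives constant mass under every distribution that matches $\poly(k,r)$ of their joint moments. No nondegeneracy is needed.
\item \emph{Moment comparison without independence} (Lemma~\ref{lem:compare}). For any event of noticeable probability, we compute a bounded number of tensors that account for all of its effect on the joint moments of low-degree polynomials.
\item \emph{Decomposition by known features} (Lemma~\ref{lem:decomp}). Any polynomial is close to a short sum of products of known features with cofactors that the features found later cannot detect.
\end{enumerate}

\subsection{Technical Overview}

\paragraph{The algorithm.}
We keep a list of polynomial features and partition $\R^d$ by their rounded values. For each cell and each label, we estimate moments of a fixed order, flatten the resulting tensors into matrices, and turn their large singular vectors into new features. After enough rounds we predict the majority label in each cell. The moment order never grows, and it alone determines the exponent of $d$.

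\paragraph{Certificate polynomial construction.}
Suppose $q_1,\dots,q_k$ have nearly the same joint moments under $\nu$ and $\mu$. Their laws need not be close, because polynomials have heavy tails and are not in general determined by their moments. We need only one orthant that $\nu$ must hit. The function $\alpha\mapsto\log\E_\mu\prod_i|q_i|^{2\alpha_i}$ is convex and grows subquadratically, so it is almost affine near some bounded $\alpha$. After reweighting by $\prod_iq_i^{2\alpha_i}$, each $|q_i|$ is almost constant, and an explicit polynomial isolates a sign pattern.

\paragraph{Comparing a cell with the whole distribution.}
A cell may be thin, curved and disconnected, and we prove nothing about its geometry. Instead, we write expectation over the cell as expectation under $\mu$ of a differential operator with constant coefficients. A dimension-free Poincar\'e inequality bounds these coefficients in Frobenius norm, so they have few large singular vectors. By the product rule, polynomials that are nearly annihilated by these vectors have the same joint moments on the cell as under $\mu$.

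\paragraph{Removing the known part of the target.}
The defining polynomials are not annihilated in this way. We therefore divide them by the known features, which are constant on each cell. A finer partition produces new singular vectors, which call for further division. A pigeonhole argument on a regularized least-squares problem finds a round at which the further division is negligible. The certificate then applies to both label classes in a typical cell, so the target must misclassify a constant fraction of one of them.

\paragraph{Improved algorithm for quadratics.}
A proper factor of a quadratic is linear, and fixing a linear feature preserves logconcavity. We can then restart the comparison with the conditioned measure. This replaces the pigeonhole argument by a descent with polylogarithmically many steps.

\paragraph{Extensions and open problems.}
The main open problem is a running time of $(d/\eps)^{O_{k,r}(1)}$ for every logconcave marginal. Two intermediate goals are to remove $\kappa$ from Theorem~\ref{thm:main} and to extend Theorem~\ref{thm:quasi} to degree three.

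\subsection{Related Work}

\paragraph{Linear features.}
Intersections of halfspaces through the mean of a logconcave distribution were learned in~\cite{Vem10}. Alternating between partitioning and moment estimation comes from work on multi-index models~\cite{DIKZ25}. The closest precursor of Lemma~\ref{lem:compare} is the discrepancy finder of~\cite{DKM26}, which uses isoperimetry and singular vectors of moment tensors to locate linear directions. Appell polynomials also appear in the proof of the KLS conjecture in~\cite{BK26}.

\paragraph{Polynomial features.}
Under the Gaussian, polynomial regression~\cite{KOS08} and rational approximation~\cite{KS04,DKMRT26} handle higher degrees, with exponents that grow with $1/\eps$. For a single PTF with label noise, \cite{DKS18} obtains error $\opt^{\Omega(1/r)}$. Under the Gaussian, \cite{DKKLZ24} improves this to $O(\opt^{1-c})$ for any fixed $c>0$.

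\paragraph{Regularity and reweighting.}
Lemma~\ref{lem:decomp} follows the pattern of strong regularity lemmas~\cite{Tao07} and of decompositions of Gaussian polynomials~\cite{DS14}. Here the divisors must come from the algorithm's list, and the cofactors need not be regular. Concentrating a scalar by reweighting with its powers is an idea from~\cite{BKS17}.

\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} collects background. Sections~\ref{sec:cert}--\ref{sec:decomp} prove the three structural lemmas. Section~\ref{sec:alg} proves Theorem~\ref{thm:main} and its corollaries, and Section~\ref{sec:quasi} proves Theorem~\ref{thm:quasi}.

\section{Preliminaries and Notations}\label{sec:prelim}

\paragraph{Notations.}
Tensor norms are Frobenius norms, and $\|q\|_m$ is the $L^m(\mu)$ norm. For symmetric tensors $T,u$ of orders $j\ge b$, the contraction $T(u)$ has order $j-b$. We write $u\odot S$ for the symmetrization of $u\otimes S$, so that $\langle T,u\odot S\rangle=\langle T(u),S\rangle$. The \emph{$b$-flattening} of $T$ is $T$ viewed as a $d^b\times d^{j-b}$ matrix. Its left singular vectors with nonzero singular value are symmetric tensors of order $b$.

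We call $\mu$ \emph{normalized} if it has a logconcave density and covariance at most $I$. The letter $C_0$ denotes absolute constants. The letter $C$ denotes constants that depend only on $k,r$ and the degrees involved. Running times count arithmetic operations.

\paragraph{Logconcave inequalities.}
We use two results from the literature.

\begin{fact}[{\cite[Theorems 7 and 8]{CW01}}]\label{fact:cw}
Let $\mu$ be logconcave, and let $q\neq0$ have degree at most $j$, where $j\geq1$. For $m\ge1$ and $t>0$,
\[
\|q\|_m\le(C_0jm)^j\|q\|_1,\qquad
\Pr_\mu[|q|\le t\|q\|_2]\le C_0j\,t^{1/j}.
\]
\end{fact}

\begin{fact}[KLS inequality {\cite[Theorem 1.1]{BKL26}, \cite{BK26}}]\label{fact:kls}
If $\mu$ is normalized, then $\Var_\mu(q)\le C_0\E_\mu\|\nabla q\|^2$ for every polynomial $q$.
\end{fact}

\paragraph{Appell polynomials.}
Define symmetric tensors $A_j(x)$ of order $j$ by the expansion near $t=0$
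\[
\frac{e^{\langle t,x\rangle}}{\E_{x'\sim\mu}e^{\langle t,x'\rangle}}
=\sum_{j\ge0}\frac1{j!}\langle A_j(x),t^{\otimes j}\rangle .
\]
For a symmetric tensor $T$ of order $j$, let $[T]$ be the polynomial $\langle T,A_j(x)\rangle$. Its leading form is $\langle T,x^{\otimes j}\rangle$, and it has mean zero if $j\ge1$. Differentiating the expansion gives, for $u$ of order $b\le j$,
\begin{equation}\label{eq:deriv}
\langle u,\nabla^b[T]\rangle=\frac{j!}{(j-b)!}\,[T(u)].
\end{equation}
Hence every polynomial has a unique expansion
\begin{equation}\label{eq:expand}
q=\sum_j[\hat q_j],\qquad \hat q_j=\frac1{j!}\E_\mu[\nabla^jq],
\end{equation}
and $\|q\|_\mu^2=\sum_j\|\hat q_j\|^2$.

\begin{lemma}\label{lem:norms}
Let $\mu$ be normalized.
\begin{enumerate}
\item For $b\geq0$ and fixed $m$, $(\E\|\nabla^bq\|^m)^{1/m}\le C\|q\|_\mu$. Also $\|pq\|_\mu\le C\|p\|_\mu\|q\|_\mu$.
\item Let $w$ be a random variable jointly distributed with $x\sim\mu$. If $|w|\le1$, then $\|\E[wA_j(x)]\|\le C$. If $0\le w\le W$ and $\E w=1$, then $\|\E[wA_j(x)]\|\le C\log^j(2W)$.
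\end{enumerate}
\end{lemma}

\begin{proof}
Fact~\ref{fact:kls} gives $\E\|\nabla^bq\|^2\le\|\E\nabla^bq\|^2+C_0\E\|\nabla^{b+1}q\|^2$. Iterating proves the case $m=2$. Applying Fact~\ref{fact:cw} to the polynomial $\|\nabla^bq\|^2$ gives the other moments. The bound on $\|pq\|_\mu$ follows from the product rule and Cauchy--Schwarz.

For a unit tensor $T$ of order $j$ and $m\geq2$, H\"older's inequality gives $|\E[w[T]]|\le Cm^j\|w\|_{m/(m-1)}$. Take $m=2$ in the first case. In the second, $\|w\|_{m/(m-1)}\le W^{1/m}$, and we take $m=2+\log W$.
\end{proof}

\begin{lemma}[Bounded condition numbers]\label{lem:markov}
Let $q\ne0$ have degree at most $r$. If $\mu$ has density $e^{-V}$ with $0\preceq\nabla^2V\preceq\beta I$, then $\kappa(q)=O_{r,\beta}(1)$. If $\mu$ is an isotropic logconcave product measure, then $\kappa(q)=O_r(1)$.
\end{lemma}

\begin{proof}
It suffices to bound $\E\|\nabla q\|^2$ by a multiple of $\E q^2$, and then apply the bound to partial derivatives.

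In the first case we show $\E\|\nabla q\|^2\le r\beta\,\E q^2$ by induction on $r$. Let $\mathcal Lq=\Delta q-\langle\nabla V,\nabla q\rangle$. Integration by parts and the induction hypothesis give
\[
\E(\mathcal Lq)^2=\E\|\nabla^2q\|^2+\E\langle\nabla q,\nabla^2V\nabla q\rangle\le r\beta\,\E\|\nabla q\|^2 .
\]
Now apply Cauchy--Schwarz to $\E\|\nabla q\|^2=-\E[q\,\mathcal Lq]$.

An isotropic logconcave density on $\R$ has bounded moments and is bounded below on a fixed interval around zero. So $\E(\partial_iq)^2\le C\,\E\Var_{x_i}(q)$. For a product measure, the Efron--Stein decomposition gives $\sum_i\E\Var_{x_i}(q)\le r\Var(q)$.
\end{proof}

\section{A Certificate Polynomial for Functions of $k$ PTFs}\label{sec:cert}

For $q=(q_1,\dots,q_k)$ and a multi-index $\alpha$, write $q^\alpha=\prod_iq_i^{\alpha_i}$.

\begin{lemma}[Certified sign pattern]\label{lem:cert}
There are $\ell=O(k^5r\log(2kr))$ and $c=c(k,r)\in(0,1/2]$ such that the following holds. Let $\mu$ be logconcave, and let $q_1,\dots,q_k$ have degree at most $r$ and $\|q_i\|_2=1$. There is $\sigma\in\{\pm1\}^k$ such that every distribution $\nu$ with
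\[
|\E_\nu q^\alpha-\E_\mu q^\alpha|\le c\qquad\text{for all }|\alpha|\le\ell
\]
satisfies $\Pr_\nu[\sigma_iq_i>0\text{ for all }i]\ge c$.
\end{lemma}

\begin{proof}
\emph{Step 1: A point where the log-moments are almost affine.}
For an integer $J$ and $\alpha\in[0,2J]^k$, let $\Phi(\alpha)=\log\E_\mu\prod_i|q_i|^{2\alpha_i}$. This function is convex by H\"older's inequality. Moreover,
\[
|\Phi|\le\Lambda:=C_0\,rkJ\log(2rkJ).
\]
The upper bound follows from H\"older's inequality and the moment bound in Fact~\ref{fact:cw}. The lower bound holds because, with probability at least $1/2$, all $|q_i|$ exceed $(2C_0rk)^{-r}$.

Put $N=k+1$, $\eta=1/(4k)$ and $\lambda=\eta/(2N^2)$. Choose $J=O(k^4r\log(2kr))$ so that $\sqrt{2\Lambda/\lambda}\le J-N$. Let $\alpha$ maximize
\[
\Phi(\alpha)-\lambda\|\alpha-(J,\dots,J)\|^2
\]
over the integer points of the box. Comparison with the center shows that all points $\alpha\pm Ne_i$ lie in the box. Comparison with these points gives
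\[
\Phi(\alpha+Ne_i)+\Phi(\alpha-Ne_i)-2\Phi(\alpha)\le2\lambda N^2=\eta .
\]
Let $v$ be a subgradient of $\Phi$ at $\alpha$; then $|v_i|\le2\Lambda$. The function $\delta\mapsto\Phi(\alpha+\delta)-\Phi(\alpha)-\langle v,\delta\rangle$ is convex and nonnegative. It is at most $\eta$ at the points $\pm Ne_i$, and hence whenever $\|\delta\|_1\le N$. With $w=e^{-\Phi(\alpha)}q^{2\alpha}$ and $X_i=e^{-v_i/2}q_i$, this says
\begin{equation}\label{eq:flat}
1\le\E_\mu[wX^{2\delta}]\le e^\eta\qquad\text{for every multi-index }\delta\text{ with }|\delta|\le k+1 .
\end{equation}

\emph{Step 2: Isolating an orthant.} Define
\[
Q_\sigma=w\,\prod_i(1+\sigma_iX_i)^2\,\Big(1-\sum_i(1-\sigma_iX_i)^2\Big).
\]
If $\sigma_iq_i\le0$ for some $i$, then $Q_\sigma\le0$. The average of $Q_\sigma$ over $\sigma$ equals
\[
w\prod_i(1+X_i^2)-\sum_iw\,(1-X_i^2)^2\prod_{j\ne i}(1+X_j^2).
\]
By~\eqref{eq:flat}, its expectation is at least $2^k-k2^{k-1}\cdot2(e^\eta-1)\ge2^{k-1}$. Fix $\sigma$ with $\E_\mu Q_\sigma\ge1$.

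As a polynomial in $q$, the function $Q_\sigma$ has degree at most $4kJ+2k+2$ and coefficients bounded by $C$. Let $\ell$ be twice this degree bound. If $c$ is small enough, then $\E_\nu Q_\sigma\ge1/2$ and $\E_\nu Q_\sigma^2\le C$. Cauchy--Schwarz gives $\Pr_\nu[Q_\sigma>0]\ge1/(4C)\ge c$.
\end{proof}

From now on $\ell$ and $c$ are these constants, and $L=r\ell$.

\section{Moment Comparison via Appell Polynomials}\label{sec:compare}

We next identify polynomials whose moments survive a reweighting of $\mu$.

\begin{definition}[Free polynomials]
Let $U$ be a set of unit symmetric tensors with orders between $1$ and $r$. A polynomial $q$ is \emph{$(U,\tau)$-free} if $\|\hat q_j(u)\|\le\tau$ for every $u\in U$ and every $j$ that is at least the order of $u$.
\end{definition}

\begin{lemma}[Moment comparison]\label{lem:compare}
Let $\mu$ be normalized, and let $w$ be a bounded random variable jointly distributed with $x\sim\mu$. For $1\le j\le L$, let $K_j=\E[wA_j(x)]$, and let $\tilde K_j$ be symmetric with $\|\tilde K_j-K_j\|\le\theta$ and $\|\tilde K_j\|\le B$.

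For each $1\le b\le\min(r,j)$, take a singular value decomposition of the $b$-flattening of $\tilde K_j$. Suppose $U$ contains its left singular vectors with singular value above $\theta$.

Let $Q=q_1\cdots q_m$, where $m\le\ell$ and each $q_i$ is $(U,\tau)$-free with $\deg q_i\le r$ and $\|q_i\|_\mu\le1$. Then
\[
\big|\E[wQ(x)]-\E[w]\,\E_\mu[Q]\big|\le C(\theta+B\tau).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:expand},
\[
\E[wQ(x)]-\E[w]\,\E_\mu[Q]=\sum_{j=1}^L\frac1{j!}\E_\mu\langle K_j,\nabla^jQ\rangle .
\]
Expand by the product rule. Since $j\ge1$, some factor is differentiated in every term. Since $K_j$ is symmetric, we may move that factor to the front. We obtain at most $C$ terms of the form $\E_\mu\langle K_j,\nabla^bq_i\otimes G\rangle$, where $1\le b\le r$ and $G$ is a tensor product of derivatives of the other factors. Lemma~\ref{lem:norms} and H\"older's inequality give $\E\|G\|^2\le C$. So each term is at most $C(\E\|K_j(\nabla^bq_i)\|^2)^{1/2}$ in absolute value.

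Replacing $K_j$ by $\tilde K_j$ costs $C\theta$. Let $s_l$ and $u_l$ be the singular values and left singular vectors of the $b$-flattening of $\tilde K_j$. Then
\[
\E\|\tilde K_j(\nabla^bq_i)\|^2\le\theta^2\,\E\|\nabla^bq_i\|^2+\sum_{l:\,s_l>\theta}s_l^2\,\E\langle u_l,\nabla^bq_i\rangle^2 .
\]
By~\eqref{eq:deriv} and freeness, the polynomial $\langle u_l,\nabla^bq_i\rangle$ has $\|\cdot\|_\mu$-norm at most $C\tau$. By Lemma~\ref{lem:norms}, the same holds for its $L^2$ norm. Since $\sum_ls_l^2\le B^2$, the right side is at most $C(\theta^2+B^2\tau^2)$.
\end{proof}

\section{Decomposition by Known Features}\label{sec:decomp}

Fix a computable sequence of integers $(N_s)$. In this section $U_1\subseteq U_2\subseteq\cdots$ are sets of unit symmetric tensors, with orders between $1$ and $r$, and $|U_s|\le N_s$. We say \emph{$s$-free} for $(U_s,1/s)$-free. This property becomes stronger as $s$ grows.

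\begin{lemma}[Decomposition]\label{lem:decomp}
Let $0\le a\le r$ and $n\ge2$ be integers, and let $G$ be a computable nondecreasing integer function with $G(t)\ge t$. There is a computable bound $T_a(n,G)$, independent of $d$, $\mu$ and the sets $U_s$, such that the following holds.

Let $\mu$ be normalized, and consider at most $n$ polynomials $p$ with $\deg p\le a$ and $\|p\|_\mu\le n$. For some $t\in[n,T_a(n,G)]$, each of them can be written as
\[
p=\sum_{b=1}^t\psi_bq_b+e,\qquad\|e\|_2\le1/n .
\]
Here $\psi_b$ is a possibly empty product of features $[u]$ with $u\in U_t$, the cofactor $q_b$ is $G(t)$-free, $\|q_b\|_\mu\le t$, and $\deg\psi_b+\deg q_b\le a$.
\end{lemma}

\begin{proof}
We use induction on $a$. Constants are free, so for $a=0$ we take $t=n$. Let $a\ge1$.

\emph{Step 1: Regularized division.}
For one of the polynomials $p$, and for $s\geq1$, define
\[
J_s=\min_{(S_u)}\ \Big\|\hat p_a-\sum_uu\odot S_u\Big\|^2+\frac2s\sum_u\|S_u\| .
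\]
Here $u$ ranges over the members of $U_s$ of order at most $a$, and $S_u$ is symmetric of the complementary order. Let $R_s=\hat p_a-\sum_uu\odot S_u$ at a minimizer.

Comparison with $S_u=0$ gives $J_s\le n^2$. So $\|R_s\|\le n$ and $\sum_u\|S_u\|\le sn^2/2$. First-order optimality in $S_u$ gives $\|R_s(u)\|\le1/s$, so $[R_s]$ is $s$-free. Finally, for $s'\ge s$,
\begin{equation}\label{eq:stable}
\|R_s-R_{s'}\|^2\le J_s-J_{s'} .
\end{equation}
Indeed, the minimizer for $s$ is feasible for $s'$, with value at most $J_s$. The objective is the squared residual plus a convex function. Hence any feasible point with residual $R$ has value at least $J_{s'}+\|R-R_{s'}\|^2$.

\emph{Step 2: Lowering the degree.}
The product $[u][S_u]$ has leading tensor $u\odot S_u$. Using the minimizer for $s$, we can therefore write, for any $s'\ge s$,
\begin{equation}\label{eq:divide}
p=[R_{s'}]+[R_s-R_{s'}]+\sum_u[u][S_u]+p',
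\end{equation}
where $p'$ and all the $[S_u]$ have degree less than $a$. By Lemma~\ref{lem:norms}, their $\|\cdot\|_\mu$-norms are at most $Csn^2$. Over all $p$, there are at most $n(N_s+1)$ such polynomials. Put
\[
n'(s)=\lceil C(sn^2+n(N_s+1))\rceil,\qquad G^*(t)=G(t^2),\qquad
\omega(s)=G^*\big(T_{a-1}(n'(s),G^*)\big),
\]
with $C$ sufficiently large. Note that $\omega(s)\ge s$.

\emph{Step 3: Choosing the round.}
Follow the sequence $n,\omega(n),\omega(\omega(n)),\dots$. The sum of $J_s$ over all the polynomials is nonincreasing and lies in $[0,n^3]$. By~\eqref{eq:stable} and Lemma~\ref{lem:norms}, among the first $Cn^5$ terms there is an $s$ such that, with $s'=\omega(s)$,
\[
\|[R_s-R_{s'}]\|_2\le1/(2n)\qquad\text{for every }p .
\]
Apply the induction hypothesis, with $n'(s)$ and $G^*$, to all the lower-degree polynomials in~\eqref{eq:divide}. It returns some $t'\geq n'(s)$. Set $t=(t')^2$ and substitute the decompositions into~\eqref{eq:divide}.

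There are at most $1+(N_s+1)t'\le t$ terms. The cofactors from the induction are $G(t)$-free. So is $[R_{s'}]$, because $s'\ge G(t)$. For an error polynomial $e'$ from the induction, Fact~\ref{fact:cw} gives $\|[u]e'\|_2\le C\|e'\|_2$. The total error is therefore at most $1/(2n)+C(N_s+1)/n'(s)\le1/n$.

If $\hat p_a=0$, then all $S_u$ and $R_s$ vanish. So the construction never produces a term of larger degree than the polynomial being decomposed, which gives the degree bound. There are finitely many candidates for $s$, and they determine $T_a(n,G)$.
\end{proof}

\section{The Learning Algorithm}\label{sec:alg}

We prove a version of Theorem~\ref{thm:main} in which examples of small margin count as mistakes. For $\gamma\in(0,1)$, let
\[
\opt_\gamma=\inf\ \Pr_D\big[y\ne g(\sign\, p_1(x),\dots,\sign\, p_k(x))\ \text{ or }\ \min_i|p_i(x)|<\gamma\big].
\]
The infimum is over all $g$ and all $p_i$ with $\deg p_i\le r$ and $\|p_i\|_\mu\le1$.

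\begin{theorem}\label{thm:margin}
Suppose $\mu$ is normalized. There is an algorithm that, with probability at least $99\%$, outputs a hypothesis of error at most $\opt_\gamma/c+\eps$. Its sample size and running time are $d^{O(L)}$ times a computable function of $k,r,\gamma,\eps$.
\end{theorem}

Set $N_1=0$, and define
\[
M_t=(t2^{t+1}+1)^{N_t},\qquad\theta_t=2^{-t}/M_t,\qquad N_{t+1}=N_t+\lceil CM_t\theta_t^{-2}\rceil .
\]
The number of rounds $T$ is fixed in the proof.

\medskip\noindent\textbf{Algorithm 1} (\textsc{FeatureRefinement}).
\begin{enumerate}
\item Estimate the Appell polynomials of $\mu$ up to degree $L$. For each unit tensor $u$ of order at most $r$, this gives a polynomial $\tilde u$ of the same degree with $\|\tilde u-[u]\|_2\le1/T$. Set $U_1=\emptyset$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item For $u\in U_t$, let $z_{u,t}(x)$ be $\tilde u(x)$ clipped to $[-t,t]$ and rounded down to a multiple of $2^{-t}$. Let $\cQ_t$ be the partition of $\R^d$ by these values.
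\item For each $S\in\cQ_t$, $b\in\{0,1\}$ and $1\le j\le L$, estimate $\E[\mathbf 1\{x\in S,\,y=b\}A_j(x)]$ to within $\theta_t$.
\item Flatten each estimate with row order at most $r$. Obtain $U_{t+1}$ by adding to $U_t$ the left singular vectors with singular value above $\theta_t$.
\end{enumerate}
\item Return the empirical majority label on each cell of $\cQ_T$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\emph{Complexity.}
By Lemma~\ref{lem:norms}, the tensors in Step 2(b) have norm at most $C$. Each flattening therefore contributes at most $C\theta_t^{-2}$ vectors. By induction, $|U_t|\le N_t$ and $|\cQ_t|\le M_t$. Also, $\cQ_{t+1}$ refines $\cQ_t$.

Subtract an estimate of the mean, so that all coordinates have bounded moments. Each entry of $A_j(x)$ is a fixed polynomial in at most $j$ coordinates of $x$ and their joint moments. So it suffices to estimate $d^{O(L)}$ expectations per cell, each of bounded variance, to accuracy $d^{-O(L)}\theta_T/C$. Using fresh samples in each round, all estimates succeed with probability $99\%$ within the stated bounds. We condition on this event.

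\emph{Parameters.}
Choose $n\ge k+1$ with $16k/(n\gamma)^2\le c\eps/8$. Choose a computable increasing function $s(t)$ such that $s=s(t)$ satisfies
\begin{equation}\label{eq:s}
s\ge Cnt^2,\qquad C\,s^{(r+2)\ell}\,2^{-s}/\eps\le c\,(\gamma/4)^\ell .
\end{equation}
Let $G(t)=1/\theta_{s(t)}$, which is at least $s(t)+1$, and let $T=s(T_r(n,G))$. For the analysis, put $U_j=U_{T+1}$ for $j>T+1$.

Fix any $g,p_1,\dots,p_k$ as in the definition of $\opt_\gamma$, and let $\rho$ be the probability appearing there. Lemma~\ref{lem:decomp} gives some $t$ and decompositions $p_i=\sum_b\psi_{ib}q_{ib}+e_i$. Put $s=s(t)\le T$. Every $q_{ib}$ is $(U_{s+1},\theta_s)$-free.

\emph{Freezing the known features.}
For $S\in\cQ_s$, replace each factor $[u]$ of each $\psi_{ib}$ by the constant value of $z_{u,s}$ on $S$, and drop $e_i$. Call the resulting polynomial $p_{i,S}$. It is a combination of the $q_{ib}$ with coefficients at most $s^r$ in absolute value. Hence $p_{i,S}/s^{r+2}$ is $(U_{s+1},\theta_s)$-free and has $\|\cdot\|_\mu$-norm at most one.

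Define $\bar p_i(x)=p_{i,S}(x)$ for $x\in S$. Clipping changes $\tilde u$ by at most $\tilde u^2/s$, so $\|z_{u,s}-[u]\|_{2r+2}\le C/s$. By H\"older's inequality and~\eqref{eq:s},
\[
\|p_i-\bar p_i\|_2\le1/n+Ct^2/s\le2/n .
\]
Call an example \emph{bad} if it is counted in $\rho$, or if $|p_i-\bar p_i|>\gamma/2$ for some $i$. Then $\Pr[\text{bad}]\le\rho+c\eps/8$. Every example in $S$ that is not bad satisfies
\begin{equation}\label{eq:good}
\min_i|p_{i,S}(x)|\ge\gamma/2,\qquad y=g(\sign\, p_{1,S}(x),\dots,\sign\, p_{k,S}(x)).
\end{equation}

\emph{Cells containing both labels.}
Suppose both labels have mass at least $\eps/(8M_s)$ in $S$. Let $\nu_b$ be the law of $x$ given $x\in S$ and $y=b$. Apply Lemma~\ref{lem:compare} with $w=\mathbf 1\{x\in S,y=b\}$, $B=C$ and $\theta=\tau=\theta_s$. Then divide by $\E w$ and use~\eqref{eq:s}. For both labels and all $|\alpha|\le\ell$, we get
\begin{equation}\label{eq:match}
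\big|\E_{\nu_b}[p_S^\alpha]-\E_\mu[p_S^\alpha]\big|\le c\,(\gamma/4)^\ell,\qquad p_S=(p_{1,S},\dots,p_{k,S}).
\end{equation}
We claim that, for some label, at least a $c$ fraction of its examples in $S$ are bad.

If $\|p_{i,S}\|_2\le\gamma/4$ for some $i$, then $\E_{\nu_b}p_{i,S}^2\le\gamma^2/8$. By Markov's inequality, the first condition in~\eqref{eq:good} fails with $\nu_b$-probability at least $1/2$.

Otherwise, by~\eqref{eq:match}, the polynomials $p_{i,S}/\|p_{i,S}\|_2$ satisfy the hypothesis of Lemma~\ref{lem:cert} under both $\nu_0$ and $\nu_1$. The pattern $\sigma$ of that lemma depends only on $\mu$ and the polynomials, so it has probability at least $c$ under both. Take $b\ne g(\sigma)$. Every example with pattern $\sigma$ and label $b$ violates~\eqref{eq:good}. This proves the claim.

\emph{The error.}
It follows that every $S\in\cQ_s$ satisfies
\[
\min_b\Pr[x\in S,\,y=b]\le\frac1c\Pr[x\in S,\ \text{bad}]+\frac{\eps}{8M_s}.
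\]
Summing over cells, the majority rule on $\cQ_s$ has error at most $\rho/c+\eps/4$. The majority rule on the refinement $\cQ_T$ is no worse. With $O(M_T/\eps^2)$ samples, the empirical majority loses at most a further $\eps/2$. Finally, take the infimum over $g$ and the $p_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale the defining polynomials so that $\|p_i\|_\mu=1$, which gives $\|p_i\|_2\ge1/\kappa$. Put $\gamma=(c\eps/(2C_0kr))^r/\kappa$. Fact~\ref{fact:cw} gives $\opt_\gamma\le\opt(\cH^\kappa_{k,r})+c\eps/2$. Apply Theorem~\ref{thm:margin} with accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The first two items follow from Lemma~\ref{lem:markov} and the rotation invariance of $\kappa$. For the third, add $\sigma z$ to every training and test point. The new marginal is logconcave, has covariance $(1+\sigma^2)I$, and its potential has Hessian at most $\sigma^{-2}I$. Rescale and apply the first item.
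\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Assume $1/\eps$ is an integer, and consider the thresholds $t=\eps,2\eps,\dots,1$. For each $t$, the event $N(p(x))\ge t$ is determined by the signs of at most $(m+1)2^m$ affine functions of $p(x)$. There is one for each activation pattern and each gate or the output. These are degree-$r$ polynomials whose $\|\cdot\|_\mu$-norms are bounded in terms of $k,m,M$.

Perturb all biases, including the output bias, independently and uniformly in $[-\eps',\eps']$. Choose $\eps'$ so that the output changes by at most $\eps$. Each affine function contains its own bias with coefficient one, so it lies in $[-\gamma',\gamma']$ with probability at most $\gamma'/\eps'$. Hence there is $\gamma=\gamma(k,m,M,\eps)>0$ such that, for some perturbation, all margins for all $t$ are at least $\gamma$ outside a set of probability $\eps$.

At most $|a-b|/\eps+1$ thresholds separate two reals $a$ and $b$. So the average of $\opt_\gamma$ over the labels $\mathbf 1\{y\ge t\}$ is at most $\E|N(p(x))-y|+3\eps$. Learn a hypothesis $h_t$ for each of these labels by Theorem~\ref{thm:margin}, amplifying the confidence by repetition and validation. Output $\eps\sum_th_t$. Since $\eps\sum_t\mathbf 1\{y\ge t\}$ is within $\eps$ of $y$, the claim follows after rescaling $\eps$.
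\end{proof}

\section{Improved Complexity for Quadratics}\label{sec:quasi}

We now prove Theorem~\ref{thm:quasi}. In this section constants may depend on $k$ and $\beta$, and $\eps$ is sufficiently small. The marginal is normalized, by the Brascamp--Lieb inequality. Scale the target so that $\|p_i\|_2=1$. Lemma~\ref{lem:markov} then gives $\|p_i\|_\mu=O(1)$.

We use smooth boosting~\cite{DW00,Ser03}. If one can achieve advantage $\xi$ under every reweighting $\nu$ of $D$ with density at most $1/\eps$, then one can achieve error $O(\eps)$ under $D$, with overhead $\poly(1/\xi,1/\eps)$. Fix such a $\nu$. Call a region $R$ \emph{unbalanced} if one label has $\nu$-mass less than $\nu(R)/4$ in $R$. Predicting the majority label inside and outside an unbalanced region has advantage at least $\nu(R)/4$.

We describe a sequence of moves that reaches an unbalanced region. The right choices depend on the target, and the algorithm tries all of them.

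\paragraph{Good points and good parts.}
Call $x$ \emph{good} if $\gamma\le|p_i(x)|\le1/\gamma$ and $\|\nabla p_i(x)\|\le1/\gamma$ for all $i$. By Fact~\ref{fact:cw} and Lemma~\ref{lem:norms}, we can choose $\gamma=\eps^{O(1)}$ so that the set $Z$ of other points has $\nu(Z)\le c/16$. Define the signed measure
\[
\phi(S)=\nu(S)-(8/c)\,\nu(S\cap Z).
\]
Then $\phi(\R^d)\ge1/2$ and $\phi(S)\le\nu(S\setminus Z)\le\mu(S\setminus Z)/\eps$.

We will use the following selection rule. Suppose $\phi(S)\ge\rho\mu(S)$, and let $0<\eta<\rho$. Split $S$ into $m$ parts and a remainder of $\mu$-mass at most $\eps\eta\mu(S)/2$. Then some part $S'$ has
\begin{equation}\label{eq:select}
\phi(S')\ge(\rho-\eta)\mu(S'),\qquad\mu(S')\ge\eps\eta\,\mu(S)/(2m).
\end{equation}
Indeed, the remainder and the parts violating the second bound contribute at most $\eta\mu(S)$ to $\phi(S)$.

\paragraph{States.}
Let $T=O(\log^{2L+1}(1/\eps))$, with a sufficiently large constant. A state has two components.
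\begin{itemize}
\item A set $S$ cut out by at most $T$ slabs of width $\gamma^2/(CT)$ in orthonormal directions, with $\phi(S)\ge\mu(S)/4$. Let $H$ be its central affine subspace, $\pi$ the orthogonal projection onto $H$, and $\mu_H$ the law of $\pi x$ given $x\in S$.
\item Known quadratics $h_1,\dots,h_k$ on $H$. We write $q_i=p_i|_H-h_i$ for the unknown residuals.
\end{itemize}
Initially $S=\R^d$ and $h_i=0$. Appell expansions and norms now refer to $\mu_H$.

The potential of $\mu_H$ again has Hessian between $I$ and $\beta I$. The lower bound is Pr\'ekopa's theorem. The upper bound holds because this Hessian is a conditional mean of $\nabla_H^2V$ minus a conditional covariance. Thus Lemmas~\ref{lem:norms}, \ref{lem:markov}, \ref{lem:cert} and~\ref{lem:compare} apply to $\mu_H$, with the same constants in every state.

On good points of $S$, Taylor's formula gives $|p_i(\pi x)-p_i(x)|\le\gamma/4$. These points make up at least an $\eps/4$ fraction of $\mu(S)$. Anti-concentration therefore gives $\|p_i|_H\|_2\le\eps^{-O(1)}$. The moves below maintain $\|q_i\|_{\mu_H}\le\eps^{-O(1)}$, with a fixed exponent.

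\paragraph{Finding a move.}
Partition $S$ by rounding each $h_i(\pi x)$ to a multiple of $\gamma/4$, placing values beyond $\eps^{-O(1)}$ in the remainder. By~\eqref{eq:select}, some part $R$ has $\phi(R)\ge\mu(R)/8$ and $\mu(R)\ge\eps^{O(1)}\mu(S)$. If $R$ is unbalanced, we stop.

Otherwise let $z_i$ be the rounded values on $R$, and put $\bar q_i=q_i+z_i$. On good points of $R$ we have $|\bar q_i(\pi x)-p_i(x)|\le\gamma/2$. So $\bar q_i$ has the sign of $p_i$ there, and $\|\bar q_i\|_2\ge\eps^{O(1)}$.

Since $\phi(R)\geq0$, at most a $c/2$ fraction of each label class in $R$ lies in $Z$. Hence no sign pattern of $(\bar q_i)$ has probability at least $c$ in both classes. By Lemma~\ref{lem:cert}, for one class, some joint moment of the $\bar q_i/\|\bar q_i\|_2$ differs from its value under $\mu_H$ by more than $c$.

The law of $\pi x$ in that class has density at most $\eps^{-O(1)}$ with respect to $\mu_H$. Apply Lemma~\ref{lem:compare} with $w$ equal to this density and $\theta$ a small constant. By Lemma~\ref{lem:norms}, $B=O(\log^L(1/\eps))$. By Lemma~\ref{lem:markov}, the normalized polynomials have $\|\cdot\|_{\mu_H}$-norm $O(1)$. They therefore cannot all be free. For one of the $O(B^2)$ singular vectors $u$, some $i$, and some $a\in\{1,2\}$, the order-$a$ Appell component of $q_i$ satisfies
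\begin{equation}\label{eq:progress}
\|\hat q_{i,a}(u)\|\ \ge\ \Omega(1/B)\,\|\bar q_i\|_2\ \ge\ \Omega(1/B)\max\{\|\hat q_{i,a}\|,\ \eps^{O(1)}\}.
\end{equation}
We discard $R$ and make one of two moves.
\begin{enumerate}
\item If $u$ has order $a$, add $\lambda[u]$ to $h_i$, where $\lambda$ is $\langle\hat q_{i,a},u\rangle$ rounded to precision $\eps^{O(1)}$. The other Appell components do not change.
\item Otherwise $u$ is a vector and $a=2$. Add a slab in direction $u$, chosen by~\eqref{eq:select} with $\eta=1/(4T)$ among the $\eps^{-O(1)}$ slabs nearest the mean. Restrict the leading matrix of each $h_j$ to the new subspace. Replace $h_j$ by the Appell polynomial of that matrix under the new measure.
\end{enumerate}
The leading matrices of the residuals never increase in norm, so those of the $h_j$ remain $O(1)$. The second move thus restores the bound on $\|q_j\|_{\mu_H}$.

\paragraph{Termination and complexity.}
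Either move decreases $\|\hat q_{i,a}\|^2$ by at least $\|\hat q_{i,a}(u)\|^2/2$. By~\eqref{eq:progress}, this is an $\Omega(1/B^2)$ fraction of its value, and a move is possible only while that value is at least $\eps^{O(1)}$.

So there are at most $O(B^2\log(1/\eps))\le T$ moves with $a=2$. The bound on $B$ does not involve the slab width, so the choice of $T$ is not circular. In particular at most $T$ slabs are added, which preserves $\phi(S)\ge\mu(S)/4$ and gives $\mu(S)\ge\eps^{O(T)}$. While $S$ is unchanged there are at most $T$ moves with $a=1$. After $O(T^2)$ moves, we therefore stop at an unbalanced region with $\nu(R)\ge\eps^{O(T)}$.

Each move has $\eps^{-O(1)}$ options: the part $R$, the label class, $u$, $i$, and either $\lambda$ or the slab. The algorithm tries all $\eps^{-O(T^2)}$ sequences, skips regions of too small mass, and selects the best region by validation.

All required moments are conditional on events of mass at least $\eps^{O(T)}$. We can thus estimate the singular-vector inputs and the Appell polynomials to accuracy $\eps^{T}$ in time $d^{O(L)}\eps^{-O(T)}$ per move. These errors are negligible compared with~\eqref{eq:progress}. With boosting, the total time is $d^{O(L)}\eps^{-O(T^2)}$. Since $L=\poly(k)$, this proves Theorem~\ref{thm:quasi}. \qed

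\begin{thebibliography}{DKMRT26}
\bibitem[APS26]{APS26} J.~Alman, S.~Patel, and R.~A. Servedio. Learning functions of halfspaces. STOC 2026. arXiv:2603.08700.
\bibitem[BK26]{BK26} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem[BKL26]{BKL26} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem[BKS17]{BKS17} B.~Barak, P.~K. Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.
\bibitem[CKKMS24]{CKKMS24} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and K.~Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.
\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8(3):233--248, 2001.
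\bibitem[DIKZ25]{DIKZ25} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. FOCS 2025.
\bibitem[DKKLZ24]{DKKLZ24} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, S.~Liu, and N.~Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. STOC 2024.
\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. FOCS 2026. arXiv:2610.41961.
\bibitem[DKMRT26]{DKMRT26} I.~Diakonikolas, D.~M. Kane, M.~Ma, L.~Ren, and T.~Tran. Beyond multi-index models: Learning intersections of degree-2 PTFs. arXiv:2611.05114, 2026.
\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning geometric concepts with nasty noise. STOC 2018.
\bibitem[DS14]{DS14} A.~De and R.~A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
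\bibitem[DW00]{DW00} C.~Domingo and O.~Watanabe. MadaBoost: A modification of AdaBoost. COLT 2000.
\bibitem[KOS08]{KOS08} A.~Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
\bibitem[KS04]{KS04} A.~Klivans and R.~A. Servedio. Learning intersections of halfspaces with a margin. COLT 2004.
\bibitem[Ser03]{Ser03} R.~A. Servedio. Smooth boosting and learning with malicious noise. \emph{J. Mach. Learn. Res.}, 4:633--648, 2003.
\bibitem[Tao07]{Tao07} T.~Tao. Structure and randomness in combinatorics. FOCS 2007.
\bibitem[Vem10]{Vem10} S.~Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. \emph{J. ACM}, 57(6), 2010.
\end{thebibliography}
\end{document}
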